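# Impossible Label Sets Identify Multi-Label Noise Transition Matrices: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss correction in noisy multi-label learning needs one transition matrix per label. Li et al. proposed to obtain these matrices from label correlations that noise creates and clean data lack. Their identifiability results require conditional independence or a known clean-label statistic, and their error bound contains a bias that does not shrink with the sample size. In this paper, we determine which flip rates such correlations identify. Call a flip *exposed* if it can turn a possible label set into an impossible one. Suppose that distinct class-conditional feature distributions are linearly independent, that label sets sharing a feature distribution differ in at least three labels, and that all flip rates are below $\sqrt2-1$. We prove that the noisy data then determine the possible label sets and the rate of every exposed flip. The label constraints are unknown, the noise is asymmetric, and no anchor points are needed. The result is sharp: unexposed rates are not identifiable in general, three cannot be replaced by two, and the theorem fails at noise level $\sqrt2-1$. When the features distinguish all possible label sets, we give a polynomial-time estimator that finds every exposed rate with error $O(n^{-1/2})$.

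## 1 Introduction

An image or a document usually carries several labels, and most combinations of labels never occur. Annotators do not respect these constraints: they overlook some labels and add others. If the probabilities of these errors, collected in *transition matrices*, were known, a corrected loss would give a statistically consistent classifier [2], [3]. The difficulty is to obtain them from noisy data alone.

Li et al. [1] observed that noise produces co-occurrences that should not exist, such as "fish" with "sky", and proposed to estimate the noise from them. They showed that two noisy labels do not identify a transition matrix. Three do under conditional independence, which they note is often unrealistic. Their estimator therefore approximates a clean-label statistic by sample selection, and its error bound includes the selection bias. This leaves open the question behind their proposal: *when do spurious co-occurrences themselves determine the noise?*

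We answer this question. Under a non-degeneracy assumption, a flip rate is identifiable whenever that flip can create a label set that never occurs in clean data, and in general only then. The learner need not know which label sets these are, although every label set may occur in the noisy data.

### 1.1 Contributions

- We characterize the identifiable flip rates for arbitrary, unknown label constraints (Theorems 1 and 2). One theorem covers informative features, useless features, and features that distinguish only some label sets.
- We show that its two constants, three labels and noise level $\sqrt2-1$, are optimal (Theorem 3).
- For informative features, we give a polynomial-time estimator with a root-$n$ error bound (Theorem 4). It uses no anchor points, posterior fitting or sample selection, and the constraints may involve any number of labels.

### 1.2 Organization

Section 2 gives the setting and earlier work. Section 3 presents the identifiability results and the estimator, and Section 4 bounds its error. Section 5 concludes. Proofs are in the appendices.

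## 2 Problem Setting

**Preliminaries.** Let $X$ be an instance and $Y\in\{0,1\}^q$ its clean label vector, which we also view as a set of labels. The family of *possible* label sets is
$$S=\{y:\mathbb P(Y=y)>0\}.$$
For $y\in S$, let $Q_y$ be the distribution of $X$ given $Y=y$. Distances between label sets are Hamming distances, and $y\oplus e_j$ is $y$ with label $j$ flipped.

**Noise transition matrix.** We use the noise model of [1]. Given $(X,Y)$, the noisy labels $\bar Y^j$ are independent, and
$$T^j_{bc}=\mathbb P(\bar Y^j=c\mid Y^j=b),\qquad T^j=\begin{pmatrix}1-\rho^j_0&\rho^j_0\\ \rho^j_1&1-\rho^j_1\end{pmatrix}.$$
These probabilities do not depend on $X$ or on the other labels. We call $\rho^j_b$ the rate of the *flip* $(j,b)$. A *model* consists of the distribution of $(X,Y)$ and the matrices $T^j$. Only $(X,\bar Y)$ is observed. We write $N_j=(T^j)^\top$ and $N=\bigotimes_jN_j$, so that $N$ maps clean label distributions to noisy ones.

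**Transition matrix estimation.** Standard estimators rely on anchor points [4], [5] or on sufficiently scattered posteriors [6]. A recent method based on selective classification avoids posterior estimation and attains the parametric rate up to a bias [7]. Another route uses conditionally independent copies of one label, either three of them [8], [9] or two observed in two populations [10]. Platanios et al. [11] estimate accuracies from logical constraints supplied by the user.

**Related latent variable models.** Gu and Xu [12] give identifiability conditions for restricted latent class models, where the analogue of $S$ is specified in advance. Wagner et al. [13] show that distance three identifies additive bit-flip noise on a known linear code. Noisy tree models are treated in [14]. Population recovery [15] asks for an unknown sparse distribution from noisy samples, without features. It takes polynomial time for known symmetric noise [16], and Lovett and Zhang [17] give a quasi-polynomial algorithm for unknown flip rates. Here $S$ is unknown and need not be linear, and every label has two unknown rates.

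## 3 Estimating Transition Matrices with Impossible Label Sets

### 3.1 Identifiability of Transition Matrix

**Definition 1.** The flip $(j,b)$ is *exposed* in $S$ if some $y\in S$ has $y^j=b$ and $y\oplus e_j\notin S$.

**Remark 1.** If "fish" and "sky" both occur but never together, adding either label is exposed. If "dog" occurs and implies "animal", dropping "animal" is exposed.

#### 3.1.1 Assumptions

**Assumption 1.** Every flip rate is less than $\sqrt2-1\approx0.414$.

**Assumption 2.** The distinct distributions among $\{Q_y\}_{y\in S}$ are linearly independent. If $y\ne y'$ and $Q_y=Q_{y'}$, then $y$ and $y'$ differ in at least three labels.

**Remark 2.** Linear independence holds, for example, for distinct Gaussians [18]. It is compatible with posteriors that are everywhere arbitrarily close to the prior, so it does not imply anchor points. Assumption 2 has two extreme cases.

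- *Informative features:* all $Q_y$ are linearly independent, and $S$ is arbitrary.
- *No features:* $X$ is ignored, and $S$ has minimum distance at least three.

Some assumption is necessary, since otherwise the noisy labels could be declared clean.

#### 3.1.2 Theoretical results

**Theorem 1.** *Suppose two models satisfy Assumptions 1 and 2 and give the same distribution of $(X,\bar Y)$. Then they have the same family $S$ of possible label sets, and the same rate for every flip exposed in $S$.*

If all flips are exposed, inverting $N$ recovers the whole distribution of $(X,Y)$. This happens under simple conditions.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that every instance has at least one label, that every label can occur alone, and that no label belongs to all inclusion-maximal members of $S$. Then all transition matrices are identifiable.*

Indeed, $\{j\}$ exposes $(j,1)$, and a maximal set omitting $j$ exposes $(j,0)$. The next theorem is the converse of Theorem 1.

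**Theorem 2.** *Suppose Assumption 1 holds, the $Q_y$ are linearly independent, and $(j,b)$ is not exposed. For every $\rho'\in[0,\rho^j_b]$, some model satisfying both assumptions has the same noisy distribution and has rate $\rho'$ for this flip.*

Thus, for any $S$, a rate is identifiable in all admissible models with that $S$ if and only if its flip is exposed. Neither constant in the assumptions can be improved.

**Theorem 3.** *Let $X$ be constant.*

*(a) For every $d\ge3$, two models have the same noisy distribution and the same $S$, of minimum distance at least $d$ and with all flips exposed. The rates are $(\rho_0^j,\rho_1^j)=(\sqrt2-1,0)$ for all $j$ in one model and $(0,\sqrt2-1)$ in the other.*

*(b) For every $\bar\rho>0$, two models with rates at most $\bar\rho$ and minimum distance at least two have the same noisy distribution but different families $S$.*

**Remark 3.** Part (a) says that data with only extra labels can be indistinguishable from data with only missing labels. This obstruction is very specific. The proof of Theorem 1 works for all rates below $1/2$ unless, for some label, the rates $\rho,\rho'$ of the two models satisfy
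$$\kappa:=\frac{(\rho_0-\rho_0')(\rho_1-\rho_1')}{(1-\rho_0-\rho_1')(1-\rho_0'-\rho_1)}=-1.\tag{1}$$
If both models have the same one of the four noise types simulated in [1], then $\kappa\ge0$, and rates below $1/2$ suffice.

**Remark 4.** The classical designs are the smallest examples. Three copies of a label without features give $S=\{000,111\}$. Two copies with informative features give $S=\{00,11\}$.

### 3.2 The Proposed Estimator

For estimation we use a quantitative form of informative features, and we allow any noise level below $1/2$.

**Assumption 3.** All rates are at most a known $\bar\rho<1/2$. We are given $\phi:\mathcal X\to\mathbb R^D$ with $\|\phi\|_2\le1$ and a number $\sigma>0$. The matrix $\Phi$ with rows $\mathbb E[\phi(X)^\top\mathbb I[Y=y]]$, $y\in S$, has $|S|$-th singular value at least $\sigma$.

The map $\phi$ may be a network trained on separate noisy data, and it need not be calibrated. Assumption 3 implies $|S|\le1/\sigma$. Write $t^j_b=T^j_{b1}$, so that $t^j_0\in I_0=[0,\bar\rho]$ and $t^j_1\in I_1=[1-\bar\rho,1]$.

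**Test functions.** Let $B$ be a family of label vectors and $\hat N$ a guess for the noise on those labels. Define
$$h_B(z)=\left(\frac{\hat N(z,s)}{\sum_{s'\in B}\hat N(z,s')}\right)_{s\in B},\qquad 0/0:=0.$$
Let $\Gamma_B$ be the square matrix whose column $s$ is $\sum_zh_B(z)\hat N(z,s)$. It can be estimated by simulating $\hat N$.

**Spectral step.** Fix a label $i$ and a vector-valued function $h$ of the other noisy labels. Let $P$ be the orthogonal projector onto the column space of
$$\Psi=\mathbb E\big[\big((1,\bar Y^i)^\top\otimes h\big)\,\phi(X)^\top\big].$$
For a polynomial $g(t)=g_0+g_1t+g_2t^2$, set
$$\Theta_g=\begin{pmatrix}0&-g_2\\ g_0&g_1\end{pmatrix},\qquad \mathcal L(g)=(I-P)(\Theta_g\otimes I)P.$$
Let $d(t)$ be the distance from $(1,t,t^2)$ to the row space $(\ker\mathcal L)^\perp\subseteq\mathbb R^3$. For suitable $h$, the zeros of $d$ are exactly the values $t^i_b$ of the exposed flips.

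Algorithm 1 builds suitable test functions one label at a time. Its extend-and-prune loop is borrowed from population recovery [15], and its root finding from MUSIC [19].

**Algorithm 1.** *Input:* $n$ noisy examples, $\phi$, $\sigma$, $\bar\rho$ and a threshold $\tau$. Split the examples into $2q$ equal batches. Let $\hat S_0$ contain only the vector of length zero. For $m=1,\dots,q$, run the following stages on the first $m$ labels, each on a fresh batch.

*Stage 1: rates.* For each $i\le m$:

1. Let $B$ be $\hat S_{m-1}$, with label $i$ deleted if $i<m$. Form $h_B$ with the guesses from round $m-1$.
2. Take $h=h_B\otimes(1-\bar Y^m,\bar Y^m)^\top$ if $i<m$, and $h=h_B$ if $i=m$.
3. Compute the empirical version $\hat d$ of $d$, discarding singular values of $\hat\Psi$ and $\hat{\mathcal L}$ below $\tau$.
4. For $b=0,1$, let $\hat t^i_b$ minimize $\hat d$ on $I_b$. Mark $(i,b)$ as exposed if the minimum is below $(1-2\bar\rho)/6$.

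*Stage 2: label sets.* Let $B=\hat S_{m-1}\times\{0,1\}$ and use the new guesses. Estimate $\Gamma_B$ from $n$ simulated draws per column. Let $\hat S_m$ index the rows of $\hat\Gamma_B^{-1}\hat{\mathbb E}[h_B\phi^\top]$ whose norm exceeds $\tau$. Abort if $\hat\Gamma_B$ is singular or $|\hat S_m|>1/\sigma$.

*Output:* $\hat S_q$, and the marks and estimates from round $q$.

## 4 Theoretical Analyses

**Theorem 4.** *Let Assumption 3 hold. Suppose the examples are i.i.d. from a distribution within total variation $\Delta\ge0$ of that of $(X,\bar Y)$. There are constants $C_1,C_2$, depending only on $\bar\rho$, with the following property. For $\delta\in(0,1)$, put*
$$\tau=(2q/\sigma)^{-C_1},\qquad \varepsilon=(2q/\sigma)^{C_2}\Big(\Delta+\sqrt{\log(2/\delta)/n}\Big).$$
*If $\varepsilon\le1$, then with probability at least $1-\delta$, Algorithm 1 returns $S$, marks exactly the exposed flips, and satisfies $|\hat t^j_b-t^j_b|\le\varepsilon$ for each of them. Its running time is polynomial in $q$, $D$, $1/\sigma$ and $n$.*

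**Remark 5.** Here $\Delta$ measures departures from the model, such as a few examples with an "impossible" clean label set. When the model holds, $\Delta=0$ and no bias term remains. A full table of noisy label sets would have $2^q$ cells, whereas the sample size and running time here are polynomial in $q$.

**Remark 6.** Suppose all flips are exposed and the per-label loss lies in $[0,M]$. Backward correction [2] replaces the loss vector $\ell$ of label $j$ by $(\hat T^j)^{-1}\ell$. Given $Y^j=b$, its bias is $(t^j_b-\hat t^j_b)(\ell_1-\ell_0)/(\hat t^j_1-\hat t^j_0)$. Hence the corrected risk is within $qM\varepsilon/(1-2\bar\rho)$ of the clean risk, simultaneously for all classifiers.

## 5 Conclusion

Under Assumptions 1 and 2, the label constraints identify exactly those flips that can violate them, even when the constraints are unknown. Features are needed only to distinguish label sets that differ in one or two labels. The exact noise threshold for this statement is $\sqrt2-1$. With informative features, the constraints and all exposed rates can be learned in polynomial time.

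## Appendix A: Proof of Theorem 1

Primes refer to the second model. A $2\times2$ matrix with subscript $j$ acts on label $j$ only. We put the discrepancy between the two models into a normal form with three factors, and then treat the factors in turn.

### A.1 Reduction to a normal form

Call $V\subseteq\mathbb R^{\{0,1\}^q}$ a *code space* if it has a basis of nonnegative vectors $p_c$ whose supports are disjoint and each have minimum distance at least three. The *support* of $V$ is the union of these supports. Call a matrix indexed by label vectors *separated* if it is entrywise nonnegative and its entries at distance one or two vanish. We use two facts.

**(F1)** The orthogonal projector $\sum_cp_cp_c^\top/\|p_c\|^2$ onto a code space is separated. Its diagonal is positive exactly on the support.

**(F2)** Let $W=\sum_jW_j$, where each $W_j$ has zero diagonal, and suppose $WV\subseteq V$. If $W_j(1-b,b)\ne0$, then $(j,b)$ is not exposed in the support of $V$. Indeed, if $p_c(y)>0$ and $y^j=b$, then distance three gives
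$$(Wp_c)(y\oplus e_j)=W_j(1-b,b)\,p_c(y)\ne0.$$

Now let $V$ be the span of the vectors $(\mathbb P(X\in\mathcal E,Y=y))_y$ over all measurable sets $\mathcal E$. Group the label sets by their distribution $Q_y$, and let $p_c$ be the restriction of $\mathbb P(Y=\cdot)$ to group $c$. By Assumption 2, $V$ is the code space with basis $\{p_c\}$, and its support is $S$.

The noisy distribution determines $NV$. Hence $AV=V'$, where $A=\bigotimes_jA_j$ and, omitting the superscript $j$ on the rates,
$$A_j=(N_j')^{-1}N_j=\frac1{1-\rho_0'-\rho_1'}\begin{pmatrix}1-\rho_0-\rho_1'&\rho_1-\rho_1'\\ \rho_0-\rho_0'&1-\rho_0'-\rho_1\end{pmatrix}.\tag{2}$$
The diagonal entries and the determinant are positive, so the number $\kappa$ in (1) is less than $1$.

We claim also that $\kappa>-1$. If $\kappa<0$, by symmetry we may assume $x=\rho_0-\rho_0'>0$ and $z=\rho_1'-\rho_1>0$. Let $\bar\rho$ be the largest of the four rates and $w=1-\rho_0-\rho_1'\ge1-2\bar\rho$. Then
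$$-\kappa=\frac{xz}{w(w+x+z)}\le\frac{\bar\rho^2}{1-2\bar\rho}<1.$$
The first inequality holds because the fraction increases in $x,z$ and decreases in $w$. The second is equivalent to $\bar\rho<\sqrt2-1$.

Put
$$F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad R(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
Multiplying $A_j$ on either side by a positive diagonal matrix only rescales $V$ or $V'$. This preserves code spaces and their supports. We may also exchange the names 0 and 1 of a label in both models. So each $A_j\ne I$ may be taken to have one of three forms:

- $R(\theta_j)$ with $\tan^2\theta_j=-\kappa$ and $0<|\theta_j|<\pi/4$, if $\kappa<0$;
- $e^{a_jF}$ with $\tanh^2a_j=\kappa$, if $\kappa>0$;
- $e^{\beta_jE}$ with $\beta_j\ne0$, if $\kappa=0$.

Let $R$ be the tensor product of the rotations, and let $H=\sum_ja_jF_j$ and $L=\sum_j\beta_jE_j$. These three operators act on disjoint labels, so they commute, and
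$$Re^He^LV=V'.\tag{3}$$

### A.2 Rotations

**Lemma 1.** *Let $R=\bigotimes_{j=1}^mR(\theta_j)$ with no $\theta_j$ in $(\pi/4)\mathbb Z$. If $\varrho$ and $R\varrho R^\top$ are both separated, then $\varrho$ is a multiple of the identity.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. The partial trace $\operatorname{tr}_i\varrho$ is the sum of the two diagonal blocks of $\varrho$ with respect to label $i$. It preserves separation, and it is unaffected by a rotation of label $i$. By induction, each single-label partial trace of $\varrho$ or of $R\varrho R^\top$ is a multiple of the identity.

Let $\Pi_i$ erase the entries $(y,z)$ with $y^i\ne z^i$, and let $\Pi_i'\varrho=R^\top\Pi_i(R\varrho R^\top)R$. Both maps act on the $i$-th tensor factor only, so maps with different indices commute. We claim that
$$\Pi_1\Pi_1'\varrho=\Pi_1'\Pi_1\varrho.\tag{4}$$
If $m\le2$, then $\varrho$ and $R\varrho R^\top$ are diagonal, and both sides equal $\varrho$.

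Let $m\ge3$. If $y\ne z$ agree at label $i$, then nonnegativity bounds $\varrho(y,z)$ by an off-diagonal entry of $\operatorname{tr}_i\varrho$, which is zero. Hence $\Pi_i\varrho$ is the diagonal part of $\varrho$ and does not depend on $i$. Likewise, $\Pi_i'\varrho$ does not depend on $i$. Therefore
$$\Pi_1\Pi_1'\varrho=\Pi_1\Pi_3'\varrho=\Pi_3'\Pi_2\varrho=\Pi_2\Pi_1'\varrho=\Pi_1'\Pi_1\varrho,$$
which is (4).

With $Z=\operatorname{diag}(1,-1)$ and $J=R(\pi/2)$, expand along the first label:
$$\varrho=I\otimes\varrho_I+Z\otimes\varrho_Z+F\otimes\varrho_F+J\otimes\varrho_J.$$
Both $\Pi_1$ and $\Pi_1'$ fix $I$ and annihilate $J$. On the plane spanned by $Z$ and $F$, they are orthogonal projections onto two lines at angle $2\theta_1$. Their commutator on this plane is $\pm\sin2\theta_1\cos2\theta_1$ times a quarter turn, so it is invertible. Thus (4) gives $\varrho_Z=\varrho_F=0$.

The off-diagonal blocks of $\varrho$ are now $\varrho_J$ and $-\varrho_J$. Both are nonnegative, so $\varrho_J=0$. Finally, $\varrho_I=\frac12\operatorname{tr}_1\varrho$ is a multiple of the identity. ∎

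### A.3 Adding the symmetric factor

The next proof uses the convexity argument of Kempf and Ness [20]. The vanishing of the first derivative for supports without adjacent points is familiar from the theory of moment maps [21].

**Lemma 2.** *Let $V,V'$ be any code spaces with $Re^HV=V'$. Then $HV\subseteq V$. Moreover, the support of $V$ is closed under flipping any label on which $R$ or $H$ acts.*

*Proof.* Let $P_t$ be the orthogonal projector onto $e^{tH}V$, and $P'$ the one onto $V'$. Since $H$ is symmetric, $\dot P_t=(I-P_t)HP_t+P_tH(I-P_t)$. Hence
$$\frac{d}{dt}\operatorname{tr}(P_tH)=2\|(I-P_t)HP_t\|_{\mathrm F}^2.$$
The nonzero entries of $H$ are at distance one, so (F1) gives $\operatorname{tr}(P_0H)=0$. Also $P_1=R^\top P'R$ and $R$ commutes with $H$, so $\operatorname{tr}(P_1H)=\operatorname{tr}(P'H)=0$. The derivative therefore vanishes on $[0,1]$, and $HV\subseteq V$. Fact (F2) gives closure for the labels of $H$.

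It follows that $RP_0R^\top=P'$. Fix the values of all labels on which $R$ does not act, and let $\varrho$ be the corresponding diagonal block of $P_0$. Both $\varrho$ and $R\varrho R^\top$ are separated, so $\varrho$ is a multiple of the identity by Lemma 1. By (F1), this subcube lies entirely inside or entirely outside the support. ∎

### A.4 Adding the triangular factor

**Lemma 3.** *If code spaces $V,V'$ satisfy (3), then $Re^HV=V'$ and $LV\subseteq V$.*

*Proof.* Write $M=Re^H$. Let $\deg y$ be the number of ones of $y$ among the labels on which $L$ acts. Then $M$ preserves degree, and $L$ lowers it by one.

For $y$ in the support of $p_c$, define its *depth* as the largest degree in that support minus $\deg y$. Let $U_d$ be the matrix whose column $c$ is the depth-$d$ part of $p_c$. Scale the $p_c$ so that $U_0^\top U_0=I$. By disjointness of supports, $U_d^\top U_e=0$ for $d\ne e$. Put $U=\sum_d\lambda^dU_d$, and define $U_d'$ and $U'$ in the same way.

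Multiply (3) by $\operatorname{diag}(\lambda^{-\deg y})$. This shows that $Me^{\lambda L}U$ and $U'$ have the same column space for $\lambda\ne0$. Since $U_0'^\top U'=I$, we obtain the polynomial identity
$$Me^{\lambda L}U=U'G,\qquad G=U_0'^\top Me^{\lambda L}U.\tag{5}$$
At $\lambda=0$ it reads $MU_0=U_0'G_0$, so the square matrix $G_0=G(0)$ is invertible.

Let $K=U_0^\top LU$. We prove by induction on $d$ that
$$MU_e=U_e'G_0\ \text{ for all }e\le d,\qquad LU-UK=O(\lambda^d).\tag{6}$$
This holds for $d=0$. Assume it holds for $d$.

*Step 1: the first $d$ depths.* Apply Lemma 2 to the column space of each $U_e$, $e\le d$. It shows that the set of vectors of depth $e$ is closed under flipping the labels of $H$. Apply it also to $\tilde U=U_0+\dots+U_d$. It gives $H\tilde U=\tilde UH_0$ for some matrix $H_0$. Restricting to the rows of each depth yields
$$HU_e=U_eH_0\qquad(e\le d).$$
In particular, $H_0=U_0^\top HU_0$ is symmetric. With $\Xi=G_0e^{-H_0}$, the first part of (6) becomes
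$$RU_e=U_e'\Xi\qquad(e\le d).$$
The case $e=0$ shows that $\Xi$ is orthogonal, and also that $U_0'^\top M=G_0U_0^\top$.

*Step 2: the obstruction.* The coefficient of $\lambda^d$ in $LU-UK$ is
$$\Omega=LU_d-\sum_{e\le d}U_eU_0^\top LU_{d-e}.$$
Define $\Omega'$ by the same formula with primes. We have $U_0^\top\Omega=0$. Since $L$ commutes with $H$ and $R$, Step 1 gives
$$H\Omega=\Omega H_0,\qquad R\Omega=\Omega'\Xi.\tag{7}$$
No two vectors in the support of one $p_c$ are adjacent, so $\langle LU_d,U_{d+1}\rangle=0$ in the Frobenius inner product. Also $U_{d+1}^\top U_e=0$ for $e\le d$. The same holds with primes. Hence
$$\langle\Omega,U_{d+1}\rangle=\langle\Omega',U_{d+1}'\rangle=0.\tag{8}$$

*Step 3: the obstruction vanishes.* By (6), $L^rU-UK^r=O(\lambda^d)$ for every $r$. Therefore
$$e^{\lambda L}U=Ue^{\lambda K}+\lambda^{d+1}\Omega+O(\lambda^{d+2}).$$
Substituting in (5) gives
$$M(U+\lambda^{d+1}\Omega)=U'Ge^{-\lambda K}+O(\lambda^{d+2}).$$
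Multiply on the left by $U_0'^\top$ and use $U_0'^\top M=G_0U_0^\top$. This shows that $Ge^{-\lambda K}=G_0+O(\lambda^{d+2})$. Comparing coefficients of $\lambda^{d+1}$, we get $M(U_{d+1}+\Omega)=U_{d+1}'G_0$, that is,
$$e^H(U_{d+1}+\Omega)e^{-H_0}=R^\top U_{d+1}'\Xi.$$
Take the inner product with $\Omega$. By (7), (8) and the symmetry of $H$ and $H_0$, the left side gives $\|\Omega\|_{\mathrm F}^2$. The right side gives $\langle U_{d+1}',\Omega'\rangle=0$. So $\Omega=0$, and (6) holds for $d+1$.

Thus $MU=U'G_0$ and $LU=UK$ identically in $\lambda$. Setting $\lambda=1$ proves the lemma. ∎

### A.5 Completing the proof

Suppose the two models disagree on the rate of $(j,b)$. By (2), $A_j(1-b,b)\ne0$. If $R$ or $H$ acts on label $j$, then $(j,b)$ is not exposed, by Lemmas 3 and 2. If $L$ acts on it, the same follows from Lemma 3 and (F2). Hence all exposed rates agree.

Consequently, $A$ moves mass only along flips under which $S$ is closed. It therefore maps $\mathbb R^S$ into itself, and $S'\subseteq S$. Exchanging the two models gives $S=S'$. ∎

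## Appendix B: Proof of Theorem 2

Change the rate of $(j,b)$ to $\rho'$ and keep all other rates. By (2), $A_j$ is an invertible column-stochastic matrix with positive diagonal, and it performs only the flip $(j,b)$. Obtain $Y'$ from $Y$ by passing label $j$ through $A_j$.

Since $N_j'A_j=N_j$, the new model has the same noisy distribution. Since $(j,b)$ is not exposed, $Y'$ has support $S$, and $A_j$ acts invertibly on $\mathbb R^S$. The measures $\mathbb P(X\in\cdot\,,Y'=y)$, $y\in S$, are therefore linearly independent. Both assumptions hold for the new model. ∎

## Appendix C: Proof of Theorem 3

Give every label the rates $(\rho,0)$ in the first model and $(0,\rho)$ in the second. By (2), $A_j=D_2R(\theta)D_1$ for positive diagonal matrices $D_1,D_2$, where $\theta\in(0,\pi/2)$ and
$$\tan^2\theta=\frac{\rho^2}{1-2\rho}.$$
Suppose $u,u'$ are nonzero nonnegative vectors with $R(\theta)^{\otimes q}u=u'$. Take clean distributions $p\propto(D_1^{-1})^{\otimes q}u$ and $p'\propto D_2^{\otimes q}u'$. They have the supports of $u$ and $u'$. The vectors $Np$ and $N'p'$ are proportional probability vectors, so they are equal. It remains to find $u$ and $u'$.

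**(a)** For $\rho=\sqrt2-1$ we have $\theta=\pi/4$, and $R(\theta)$ is the normalized Hadamard matrix followed by a bit flip. Let $u$ be the indicator of the Reed–Muller code $\mathrm{RM}(s,2s+1)$. This code is self-dual, contains the all-ones vector, and has minimum distance $2^{s+1}$ [22].

By self-duality, the Hadamard transform fixes $u$; this is the MacWilliams identity. Flipping all labels also fixes $u$. So we may take $u'=u$, with $2^{s+1}\ge d$. The all-zeros and all-ones vectors expose every flip.

**(b)** Let $q$ be a multiple of four and $\theta=\pi/q$, so that $\rho\to0$ as $q\to\infty$. Put
$$u_0=\int_0^{2\pi}\binom{\cos\alpha}{\sin\alpha}^{\otimes q}d\alpha,\qquad u_1=\operatorname{Re}\binom{1}{\mathrm i}^{\otimes q}.$$
Then $R(\theta)^{\otimes q}$ fixes $u_0$ and negates $u_1$. Both vectors vanish on label sets of odd size.

On label sets of even size, $u_1=\pm1$ and $u_0>0$. There $u_0$ depends only on the size $w$ and is unchanged by $w\mapsto q-w$. By the Cauchy–Schwarz inequality, it attains its minimum $\gamma$ only at $w=q/2$.

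Take $u=u_0+\gamma u_1$ and $u'=u_0-\gamma u_1$. Both are nonnegative and supported on sets of even size, so both supports have minimum distance at least two. Exactly one of them vanishes on the sets of size $q/2$. ∎

## Appendix D: Proof of Theorem 4

Put $\Lambda=2q/\sigma$. The letter $C$ denotes constants that depend only on $\bar\rho$ and may change from line to line. All guesses $\hat t^j_b$ lie in $I_b$.

### D.1 Conditioning of the test functions

We use the theorem of De, Saks and Tang [16]. Fix a symmetric flip rate below $1/2$. A distribution on at most $k$ points of $\{0,1\}^m$ can be estimated to $\ell_\infty$ error $\epsilon$, with probability at least $2/3$, from $\operatorname{poly}(k,m,1/\epsilon)$ noisy samples.

**Lemma 4.** *If $\hat N$ has rates at most $\bar\rho$ and $f$ has at most $k$ nonzero entries, then $\|\hat Nf\|_1\ge(2k)^{-C}\|f\|_1$.*

*Proof.* Post-processing can only decrease the left side. So we may keep only at most $k$ labels that distinguish the points in the support of $f$. We may also replace each noisy bit $z$ by a bit with mean
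$$\frac12+\frac{1-2\bar\rho}{2(\hat t_1-\hat t_0)}\Big(z-\frac{\hat t_0+\hat t_1}2\Big).$$
The noise is then symmetric, with rate $\frac12-\frac{1-2\bar\rho}4$.

If $f$ has constant sign, the claim is trivial. Otherwise normalize and write $f=af_+-bf_-$, where $a+b=1$ and $f_\pm$ are distributions with disjoint supports. Since $\|f_+-f_-\|_\infty\ge1/k$, the cited theorem distinguishes their noisy versions from $\operatorname{poly}(k)$ samples. Hence $\|\hat N(f_+-f_-)\|_1\ge(2k)^{-C}$.

Finally, $\|\hat Nf\|_1$ is at least $|a-b|$, and also at least $\frac12\|\hat N(f_+-f_-)\|_1-|a-b|$. Averaging these two bounds proves the claim. ∎

For a signed measure $\nu$, write $\mathcal H_B\nu=\sum_zh_B(z)\nu(z)$. Then $\|\mathcal H_B\nu\|_2\le\|\nu\|_1$. The next lemma shows that wrong guesses for unexposed rates are harmless.

**Lemma 5.** *Let $S^*\subseteq B$ with $|B|\le2/\sigma$. Suppose the guesses are within $\eta$ of the truth for every flip exposed in $S^*$. Then all singular values of $\Gamma_B$ are at least $\Lambda^{-C}$. Moreover, there is an invertible map $A$ of $\mathbb R^{S^*}$, with $\|A^{\pm1}\|\le\Lambda^C$, such that*
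$$\|\mathcal H_BNf-\Gamma_BAf\|_2\le\Lambda^C\eta\|f\|_2\qquad(f\in\mathbb R^{S^*}).$$

*Proof.* For $f\in\mathbb R^B$, the Cauchy–Schwarz inequality and Lemma 4 give
$$f^\top\Gamma_Bf=\sum_z\frac{(\hat Nf)(z)^2}{\sum_{s\in B}\hat N(z,s)}\ge\frac{\|\hat Nf\|_1^2}{|B|}\ge\Lambda^{-C}\|f\|_2^2.$$

Let $N^\circ$ use the true rates for flips exposed in $S^*$ and the guessed rates for the others. Set $A=(N^\circ)^{-1}N$. Fix $y\in S^*$, and suppose that $r$ of the flips $(j,y^j)$ are unexposed. These flips generate a subcube contained in $S^*$, so $2^r\le|S^*|$.

By (2), column $y$ of $A$ is supported on this subcube and has $\ell_1$ norm at most $C^r\le\Lambda^C$. The same holds for $A^{-1}$. Finally, $Nf=N^\circ Af$, and corresponding columns of $N^\circ$ and $\hat N$ differ by at most $2q\eta$ in $\ell_1$. ∎

### D.2 Correctness of the spectral step

Let $S_m$ be the projection of $S$ to the first $m$ labels, and let $\Phi_m$ be the corresponding feature matrix. Its rows are sums of disjoint groups of rows of $\Phi$, so its $|S_m|$-th singular value is at least $\sigma$.

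**Lemma 6.** *Fix $i\le m$ and write the members of $S_m$ as $(b,s)$, where $b$ is label $i$. Let $h$ be a function of the other $m-1$ noisy labels with $\|h\|_2\le1$. Suppose the vectors $v_s=\mathbb E[h\mid s]$ form a matrix with full column rank and least singular value at least $\Lambda^{-C}$. Then the nonzero singular values of $\Psi$ and $\mathcal L$ are at least $\Lambda^{-C}$. The function $d$ vanishes at $t^i_b$ whenever $(i,b)$ is exposed in $S_m$, and*
$$d(t)\ge\frac13\prod_{b:\ (i,b)\text{ exposed}}|t-t^i_b|.\tag{9}$$

*Proof.* Drop the superscript $i$. For both values of $b$ and every $s$ that occurs, put $f_{b,s}=(1,t_b)^\top\otimes v_s$. Since $t_1-t_0\ge1-2\bar\rho$, these vectors are linearly independent with least singular value at least $\Lambda^{-C}$. The noise is independent of $X$ given $Y$, so
$$\Psi=\sum_{(b,s)\in S_m}f_{b,s}\,\Phi_m\big((b,s),\cdot\big).$$
This proves the claim about $\Psi$. It also shows that the column space of $\Psi$ is spanned by the $f_{b,s}$ with $(b,s)\in S_m$.

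The identity $(-t,1)\,\Theta_g\,(1,t)^\top=g(t)$ gives, for $(b,s)\in S_m$,
$$\mathcal L(g)f_{b,s}=\frac{g(t_b)}{t_{1-b}-t_b}\,(I-P)f_{1-b,s}.$$
The vector $(I-P)f_{1-b,s}$ is zero if $(1-b,s)\in S_m$, and has norm at least $\Lambda^{-C}$ otherwise. Hence $\ker\mathcal L$ consists of the polynomials that vanish at the exposed $t_b$. Also, $\|\mathcal L(g)\|\ge\Lambda^{-C}|g(t_b)|$ for each exposed $b$. Since $t_1-t_0\ge1-2\bar\rho$, this bounds the nonzero singular values of $\mathcal L$.

Finally, $d(t)$ is the maximum of $|g(t)|$ over $g\in\ker\mathcal L$ with unit coefficient norm. So $d$ vanishes at the exposed $t_b$. The polynomial $\prod_{b\text{ exposed}}(t-t_b)$ lies in the kernel and has coefficient norm at most three, which gives (9). ∎

### D.3 Completing the proof

Given the earlier batches and simulations, each estimated matrix is an average of i.i.d. matrices of Frobenius norm at most $\Lambda$. There are $O(q^2)$ such matrices. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$, all of them are within
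$$\xi=\Lambda^C\Big(\Delta+\sqrt{\log(2/\delta)/n}\Big)$$
of their values under the model. We work on this event.

We use the following consequence of Wedin's theorem [23]. Suppose a matrix has all nonzero singular values at least $2\tau$ and is perturbed by at most $\xi'<\tau$ in norm. Then discarding singular values below $\tau$ recovers its rank, and recovers its row and column projectors to within $O(\xi'/\tau)$.

Fix $\eta=\Lambda^{-C_0}$. We show by induction that after round $m$:

- $\hat S_m=S_m$;
- the marked flips are exactly those exposed in $S_m$;
- their estimates have error at most $\Lambda^C\xi\le\eta$.

For $m=0$ there is nothing to prove.

*Stage 1.* A flip exposed in a projection of $S_{m-1}$ is also exposed in $S_{m-1}$. So Lemma 5 applies with $S^*=B$. For large $C_0$, it shows that $\mathcal H_BN$ has least singular value at least $\Lambda^{-C}$ on $\mathbb R^B$. Tensoring with $N_m$ and discarding columns preserves a bound of this form. Thus Lemma 6 applies.

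Two uses of Wedin's theorem, first for $\Psi$ and then for $\mathcal L$, give
$$\sup_{t\in[0,1]}|\hat d(t)-d(t)|\le\Lambda^C\xi.$$
If $(i,b)$ is unexposed, then (9) gives $d\ge(1-2\bar\rho)/3$ on $I_b$, so the flip is not marked. If it is exposed, then $d(t^i_b)=0$ and $d(t)\ge(1-2\bar\rho)|t-t^i_b|/3$ on $I_b$. The flip is then marked, and $|\hat t^i_b-t^i_b|\le\Lambda^C\xi$. This bound does not involve the errors of earlier rounds, so errors do not accumulate.

*Stage 2.* Apply Lemma 5 with the new guesses, $S^*=S_m$ and $B=S_{m-1}\times\{0,1\}$. Since $\mathbb E[h_B\phi^\top]=\mathcal H_BN\Phi_m$, we obtain
$$\big\|\hat\Gamma_B^{-1}\hat{\mathbb E}[h_B\phi^\top]-A\Phi_m\big\|\le\Lambda^C(\eta+\xi).$$
Here $A\Phi_m$ is extended by zero rows outside $S_m$. Its rows in $S_m$ have norm at least $\Lambda^{-C}$. Thresholding therefore returns $S_m$.

The constants are chosen in the following order. First choose $C_1$ so that all the lower bounds above on singular values and row norms exceed $2\tau$. These bounds are the same for all large $C_0$. Next choose $C_0$ so that the errors proportional to $\eta$ are below $\tau/2$. Last choose $C_2$ so that $\varepsilon\le1$ makes $\xi$ small enough for every step, and so that the final error $\Lambda^C\xi$ is at most $\varepsilon$.

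The algorithm performs $O(q^2)$ averaging steps and singular value decompositions, on matrices of size polynomial in $D$ and $1/\sigma$. Minimizing $\hat d$ amounts to minimizing a quartic polynomial on an interval. The running time is therefore polynomial. ∎

## Appendix E: Limitations

- As in the theory of [1], the noise is independent across labels and does not depend on the instance.
- Theorem 4 requires informative features. When several label sets share a feature distribution, we prove identifiability but give no finite-sample bound.
- The exponents in Theorem 4 are not optimized, and the estimator has not been evaluated experimentally.
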